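\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Reach of the Lantern: A Worst-Case Depth Lower Bound for Message Passing AC Power Flow Warm Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's Lantern finetunes a graph neural network to minimize the number of Newton-Raphson iterations in AC power flow, and its authors identify the depth of that network as the likely obstacle to larger gains. We show that, in the worst case, no training method can dispense with this depth. We consider undamped Newton-Raphson in polar coordinates, with a small tolerance, on trees of PV buses with one slack bus. For every $T$ we construct a grid with $2T+6$ buses and a distribution of feasible snapshots on which, for \emph{every} model with $T$ message passing rounds, the solver never terminates with probability bounded below independently of $T$. With $m$ copies of the grid, the probability of termination is exponentially small in $m$, yet one more round gives quadratic convergence on every snapshot. The line angles can be arbitrarily small, and the smallest singular value of the Jacobian is at least $0.99$ times its no-load value. This construction mixes lossy and lossless lines. On a second family, whose lines are all identical, the DC start and all models with small predicted line angles and depth below a fixed fraction of the diameter miss the operating point except with explicit, exponentially small probability.
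\end{abstract}

\section{Introduction}
\label{sec:intro}

The AC power flow (ACPF) problem asks for a root $x^*$ of the mismatch equations $g_D(x)=0$ of a grid snapshot $D$. The standard solver is the Newton-Raphson (NR) method~\citep{tinney}, whose outcome depends on the starting point $x_0$. On large grids, both the flat start and the DC start can fail. One response is to change the solver, by damping~\citep{iwamoto} or by homotopy~\citep{murray}. Another is to keep the solver and learn the map $D\mapsto x_0$. This paper establishes a limit on the second approach.

Our point of departure is Newton's Lantern, by Bose, Hilmarsson and Suri~\citep{lantern}. They give a lower bound on the iteration count that depends on the direction of the error $x_0-x^*$, and they use reinforcement learning (RL) to optimize the count directly. On a 2000-bus grid, their graph neural network (GNN) succeeds on every test snapshot, while the DC start fails on all of them despite being closer to $x^*$. That GNN has 60 message passing rounds, and the authors attribute their narrow RL gains to its depth and message passing dynamics. Since a good warm start need not be close to $x^*$, one might hope that a much shallower GNN would suffice once it is trained on the right objective.

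Three gaps in the literature leave this question open.

\begin{enumerate}
\item \textbf{Depth lower bounds concern prediction accuracy:} Hiding an input beyond the horizon of a local algorithm is a classical argument~\citep{linial}, brought to GNNs by Loukas~\citep{loukas}. On power grids, the need for depth was observed by Ringsquandl et al.~\citep{ringsquandl}. The closest results we know are those of Ravi~\citep{ravi}, who bounds the hops that any message passing model needs to predict line flows, and of~\citep{gvn}, which bounds the ACPF prediction error on locally indistinguishable snapshots. Such bounds do not settle the question for warm starts. Each NR step solves a global linear system and may repair whatever the model could not see.

\item \textbf{The iteration lower bound is local:} The bound of~\citep{lantern} applies near $x^*$ and is doubly logarithmic in the tolerance. A model trained on iteration counts may output any point. The basins of NR are fractal~\citep{thorp}, so distant points can also converge, and a limit on all models has to account for them.

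\item \textbf{Known failures concern particular predictors:} Learned warm starts have been seen to fail near voltage collapse~\citep{lantern} and on strongly nonlinear problems~\citep{oh}, and in both cases better training helps. We know of no result showing that a failure persists for every choice of weights.
\end{enumerate}

We address these gaps for undamped polar NR on trees of PV buses with a single slack. The underlying mechanism is familiar to practitioners: NR sends any error in its estimate of the losses to the slack. What we prove is that no local choice of starting point can neutralize it. Our contributions are the following.

\begin{enumerate}
\item \textbf{A sharp depth threshold for termination:} We construct lightly loaded grids with $m$ areas on which every $T$-round model makes NR terminate, at small tolerance, with probability at most $(1-c)^m$. A model with $T+1$ rounds always converges quadratically (Theorem~\ref{thm:main}). Nothing is assumed about the width, continuity, output range or training of the model. The constant $c>0$ is independent of $T$ and $m$, but is not explicit.

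\item \textbf{Rollouts and global features:} On these grids, a $T$-round model needs a number of restarts exponential in $m$ to succeed with constant probability. To succeed on every snapshot with the help of continuous global features, it needs exactly $m$ of them (Corollary~\ref{cor:global}).

\item \textbf{An explicit rate with identical lines:} On a second family, all lines are identical and lossy. The flat start, the DC start, and all sufficiently shallow models with small predicted line angles reach the operating point with probability at most $(7/8)^m$ (Theorem~\ref{thm:uniform}).
\end{enumerate}

\paragraph{Notation.}
The number of buses is $N$, vector norms are Euclidean, and $\sigma_{\min}$ is the smallest singular value. Two parameters $\gamma,\varphi\in(0,1/10]$ appear throughout. The first bounds the line loading, and $\tan\varphi$ is the ratio $R/X$ of a lossy line. We write $\alpha=\sin\varphi$ and $\beta=\sin2\varphi$.

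\section{Background}

\subsection{AC Power Flow on a Tree}

Our grids are trees without shunts, rooted at a slack bus with angle $0$. All other buses are PV buses, and all voltage magnitudes equal $1$. The state $x$ is therefore the vector of non-slack angles. Line $e$ has series admittance $y_e(\sin\varphi_e-\mathrm{i}\cos\varphi_e)$, and we call $y_e>0$ its \emph{strength}. Each line is either \emph{lossless} ($\varphi_e=0$) or \emph{lossy} ($\varphi_e=\varphi$).

Let $\delta_e$ be the angle of the child bus of $e$ minus that of its parent. The active power sent by the child and the power delivered to the parent are
\begin{align}
S_e=y_e\bigl(\sin(\delta_e-\varphi_e)+\sin\varphi_e\bigr),\qquad
R_e=y_e\bigl(\sin(\delta_e+\varphi_e)-\sin\varphi_e\bigr).
\label{eq:flows}
\end{align}
Their difference is the loss $2y_e\sin\varphi_e\,(1-\cos\delta_e)$. At a bus $i$ with parent line $e$, the ACPF equation is
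\begin{align}
S_e=P_i^{\mathrm{spec}}+\sum_{e'\text{ child line of }i}R_{e'}.
\label{eq:balance}
\end{align}
On the small-angle branch, a lossy line of unit strength that sends $f$ has angle $\varphi+\arcsin(f-\alpha)$ and delivers
\begin{align}
h(f)=(f-\alpha)\cos2\varphi+\beta\sqrt{1-(f-\alpha)^2}-\alpha .
\end{align}
For $0\le f\le\gamma$, this angle $\delta$ lies in $[0,1.01\gamma]$. Moreover $h(0)=0$ and $h'(f)=\cos(\delta+\varphi)/\cos(\delta-\varphi)\in(0,1]$, so $0\le h(f)\le f$.

\subsection{NR Method and Local Models}

NR iterates $x_{k+1}=x_k-J_D(x_k)^{-1}g_D(x_k)$, where $J_D$ is the Jacobian of the mismatch. As in~\citep{lantern}, the iteration count is
\[
k(x_0,\tau)=\inf\{k\ge1:\ x_k\text{ is defined and }\norm{x_k-x_{k-1}}<\tau\}.
\]
It is infinite if the run continues forever, or reaches a singular Jacobian, without passing this test. Termination at any root counts as a success, whether or not that root is the operating point.

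\begin{definition}[Local model]
Fix a grid and a distribution of snapshots that differ only in their specified injections. A warm start model is \emph{$T$-local} if its output at each bus is a measurable function of the specified injections within $T$ hops and of a shared random seed that is independent of the snapshot.
\end{definition}

These functions may vary from bus to bus, and may depend on the whole grid and on the snapshot distribution. The definition covers the GNN of~\citep{lantern} with $T$ rounds and arbitrary weights, as well as its Gaussian policy. It does not cover fully connected networks. Once $T$ reaches the diameter, a $T$-local model can output $x^*$ itself.

\section{Linearized Losses and the Failure of Local Warm Starts}
\label{sec:main}

Put $K=225/(\beta\gamma^2)$. Choose integers $T\ge0$, $m\ge1$ and $1\le M\le K$, and let $y=K/M\ge1$. The grid consists of the slack and $m$ identical \emph{areas}, specified as follows.

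\begin{enumerate}
\item[(C1)] A lossless line of strength $\beta$, the \emph{fuse}, joins the slack to an intermediate bus. A lossy line of strength $1$, the \emph{tie}, joins that bus to a \emph{hub}. The hub is joined to $M$ \emph{feeder buses} by lossy lines of strength $y$, the \emph{feeders}. A path leads from each feeder bus to a generator, and $M$ further paths lead from the hub to loads. Each of these $2M$ paths consists of $T+1$ lossless lines of strength $y$.

\item[(C2)] Independently in each area, $(t,s)$ is uniform on $\Omega=(0,\gamma)\times(0,\alpha\gamma)$. Each generator injects $yt$, each load withdraws $yh(t)-s/M$, and all other specified injections are zero.
\end{enumerate}

The grid has $N=1+m(2+M(2T+3))$ buses and diameter at most $2T+8$. Each area covers its own losses and exports only the small amount $s$.

\begin{theorem}[Depth threshold for termination]
\label{thm:main}
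There is a constant $c=c(\gamma,\varphi,M)>0$ such that the following hold under (C1) and (C2), for all $T\ge0$, $m\ge1$ and $0<\tau\le\beta\gamma/100$.
\begin{enumerate}
\item[(a)] Every snapshot has a solution $x^*$ whose line angles are at most $1.01\gamma$ in absolute value, and $\sigma_{\min}(J_D(x^*))\ge0.99\,\sigma_{\min}(J_D(0))$.
\item[(b)] For every $T$-local model,
\[
\Pr\bigl[k(x_0,\tau)<\infty\bigr]\le(1-c)^m .
\]
\item[(c)] Some deterministic $(T+1)$-local model converges to $x^*$ on every snapshot, with
\[
k(x_0,\tau)\le\log_2\log_2\bigl(2N^{3/2}/\tau\bigr)+2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. With $m=M=1$, the grid has maximum degree three and $N=2T+6$ buses, and $N/2-3$ rounds do not suffice for termination. Since $N-1$ rounds suffice on any grid, this is asymptotically optimal up to a factor of two. With $M=\lfloor K\rfloor$, every line other than the fuses has strength in $[1,2)$, so the result does not depend on any single line being very strong.

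The mechanism is as follows. A lossless line passes on its linearized flow exactly, whatever its starting angle. The buses that can see the injections therefore have no influence on the feeders or the tie, and the buses that do have influence see nothing. The first NR step replaces the feeder losses by an affine function of $t$. The resulting error is strongly convex in $t$ for every starting point, and it sweeps the tie angle through several full turns. Some snapshots then leave the tie near $180^\circ$. Later steps do not bring it back, and its losses exceed what the fuse can carry. Most of the proof goes into showing that no choice of starting angles can use the later steps to undo the first.

The theorem also exhibits the reversal observed in~\citep{lantern}, in which the closer start fails, by an unbounded factor. Every bus beyond the first on a lossless path is within $T$ hops of the end of that path. A $T$-local model can therefore output its exact angle relative to the first bus, and output zero elsewhere. This model errs by at most $3.03\gamma$ at every bus, and (b) applies to it. The successful model of (c) errs by at least $(T+1)t$ at each generator.

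\begin{corollary}[Restarts and global features]
\label{cor:global}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] Among $R$ warm starts produced by $T$-local models, at least one terminates with probability at most $R(1-c)^m$. A $T$-local model that also receives an arbitrary $B$-bit summary of the snapshot terminates with probability at most $2^B(1-c)^m$.
\item[(b)] Suppose a deterministic $T$-local model also receives $m-1$ real features, shared by all buses and continuous in the snapshot. Then $k(x_0,\tau)=\infty$ on some snapshot. With $m$ such features, a $0$-local model attains the bound of Theorem~\ref{thm:main}(c).
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Part (a) bears directly on group relative policy optimization, the RL method of~\citep{lantern}. On a fresh snapshot, all rollouts of a group of subexponential size have infinite iteration count with high probability, so the true count cannot rank them. Part (b) limits a global readout, such as a virtual node~\citep{gvn}, in terms of the total number of scalars that it broadcasts.

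\section{Grids with Identical Lines}
\label{sec:uniform}

The lossless lines in (C1) are what allow us to treat models with arbitrary outputs. They can be removed if the predicted line angles are on the scale of the true ones, and the rate then becomes explicit.

Let every line be lossy and of unit strength. For an integer $n\ge1$, put $M=\lceil225/(n\beta\gamma^2)\rceil$. Join the slack by one tie to each of $m$ hubs, and attach $2M$ paths of $n$ lines to each hub. The diameter is at most $2n+2$. Independently for each hub, draw $t$ uniformly from $(0,\gamma)$. The ends of $M$ paths inject $t$, and the ends of the other $M$ withdraw $h^{\circ2n}(t)$, the $2n$-fold iterate of $h$. At the operating point $x^*$, each generator supplies one load through the hub, every tie has angle zero, and all line angles are at most $1.01\gamma$ in absolute value. The DC start uses the line susceptances $\cos\varphi$.

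\begin{theorem}[Identical lines]
\label{thm:uniform}
There is an absolute constant $\kappa>0$ with the following property. Suppose that $T+1\le\kappa n$ and $\gamma\le\kappa/(1+n\varphi)$. Let $x_0$ be the DC start, or the output of a $T$-local model whose line angles never exceed $2\gamma$ in absolute value. Then NR converges to $x^*$, modulo $2\pi$ in each angle, with probability at most
\[
(7/8)^m\le\exp\bigl(-\varphi\gamma^2N/2000\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. The flat start is a special case. The exponent has the order of the mean total losses of the grid. Unlike Theorem~\ref{thm:main}, this result allows NR to terminate at another root, which a reward based only on the iteration count would score as a success.

\section{Conclusion}

Training on the iteration count frees a warm start from having to be close to the solution, but it does not remove the need for long-range information. On the grids constructed here, one message passing round separates quadratic convergence on every snapshot from non-termination on all but an exponentially small fraction, although the Jacobian shows no sign of voltage collapse.

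These are worst-case results, and they make no claim about the benchmark grids of~\citep{lantern}. They use areas whose losses are large compared with the capacity of their connection to the slack. The constant $c$ comes from compactness and may be very small. Damped NR and distributed slack formulations are not covered. Whether Theorem~\ref{thm:main}(b) holds for unrestricted models when every line is lossy remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We work with the shifted line angles $u_e=\delta_e-\varphi_e$ and the Newton map of the equation $\sin u=p$,
\[
\Psi_p(u)=u+\frac{p-\sin u}{\cos u}.
\]
For $|p|<1$, with $u^*=\arcsin p$, define
\begin{align}
X(u,p)=\beta\left(\frac{1-p\sin u}{\cos u}-\sqrt{1-p^2}\right)
=\beta\,\frac{1-\cos(u-u^*)}{\cos u}.
\label{eq:X}
\end{align}

\begin{lemma}[One NR step on a tree]
\label{lem:step}
The Jacobian is singular if and only if $\cos u_e=0$ for some line. Otherwise, the NR step is computed from the leaves to the slack as follows. Line $e$ is \emph{asked to send} the specified injection at its child bus plus what the lines directly below deliver. Write this amount as $y_ef$, and let $p=f-\sin\varphi_e$. Then $u_e$ is replaced by $\Psi_p(u_e)$. A lossless line delivers $y_ef$. A lossy line delivers
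\begin{align}
y_e\left(p\cos2\varphi+\beta\,\frac{1-p\sin u_e}{\cos u_e}-\alpha\right),
\label{eq:deliver}
\end{align}
which equals $y_e\bigl(h(f)+X(u_e,p)\bigr)$ when $|p|<1$.
\end{lemma}

\begin{proof}
NR commutes with the invertible affine change of variables from bus angles to $(u_e)$. In these variables the Jacobian of~\eqref{eq:balance} is triangular, with diagonal entries $y_e\cos u_e$ up to a common sign. The step solves~\eqref{eq:balance} with each $S_e$ and $R_e$ linearized. The increment $\Delta$ of $u=u_e$ thus satisfies $\sin u+\Delta\cos u=p$. On a lossless line, $R_e=S_e$ identically. On a lossy line, $R_e/y_e=\cos2\varphi\sin u+\beta\cos u-\alpha$. The linearized value of $\sin u$ is $p$, and that of $\cos u$ is $\cos u-\Delta\sin u=(1-p\sin u)/\cos u$.
\end{proof}

The next three lemmas concern the scalar maps $\Psi_p$. Using poles and expansion to analyze a real Newton map is a classical idea; see~\citep{saari}. We need versions in which the start is fixed and the parameter varies. Let
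\[
A^+=\{u:\cos u>1/2\},\qquad A^-=\{u:\cos u<-1/2\}.
\]

\begin{lemma}[Traps]
\label{lem:trap}
If $|p|\le1/6$, then $\Psi_p$ maps each component of $A^+$ and of $A^-$ into itself. Suppose further that $|p|\le1/10$ and $u\in A^+$, and let $\epsilon$ and $\epsilon'$ be the distances of $u$ and $\Psi_p(u)$ from $u^*+2\pi\Z$. Then
\[
\epsilon'\le\tfrac{\sqrt3}{2}\epsilon^2\le0.994\,\epsilon,
\qquad 0\le X(u,p)\le\beta\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Since $\Psi_p(u+\pi)=\pi+\Psi_{-p}(u)$, we may take $|u|<\pi/3$. Then
\[
|\Psi_p(u)|\le\tan|u|-|u|+2|p|\le\sqrt3-\tfrac\pi3+\tfrac13<\tfrac\pi3 .
\]
By Taylor's theorem, $\epsilon'=|\sin\xi|\,\epsilon^2/(2\cos u)$ for some $\xi$ between $u$ and $u^*$. This is at most $\frac{\sqrt3}{2}\epsilon^2$, and $\frac{\sqrt3}{2}(\pi/3+\arcsin0.1)<0.994$. The bounds on $X$ follow from~\eqref{eq:X}.
\end{proof}

We say that a function \emph{blows up} in an open interval $I$ if it is defined and continuous on an open subinterval, and its absolute value tends to infinity at an endpoint of that subinterval lying in $I$. Such a function takes every value modulo $2\pi$.

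\begin{lemma}[Blow-up persists under any forcing]
\label{lem:blow}
If $w$ blows up in $I$ and $q$ is continuous on $I$, then $t\mapsto\Psi_{q(t)}(w(t))$ blows up in $I$.
\end{lemma}

\begin{proof}
Let $|w|\to\infty$ at $t_*\in I$. On a neighborhood of $t_*$, the function $q$ omits some value $\varsigma\in\{-1,1\}$. This neighborhood contains a closed interval whose endpoints $w$ maps to two consecutive zeros of the cosine, and whose interior it maps strictly between them. At one of these endpoints, $\sin w=\varsigma$. As $t$ approaches it from the interior, $\cos w\to0$ while $q-\sin w$ has a nonzero limit.
\end{proof}

\begin{lemma}[Dichotomy for a feeder]
\label{lem:feeder}
Fix $u_0$ with $\cos u_0\ne0$, and let $u_k(t)=\Psi_{t-\alpha}(u_{k-1}(t))$ for $t\in(0,\gamma)$. Either the orbit enters $A^-$ for some $t$, or every $u_k$ is real analytic on $(0,\gamma)$ and the orbit enters $A^+$ for every $t$.
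\end{lemma}

\begin{proof}
Here $p=t-\alpha$ satisfies $|p|\le1/10$. Let $C=\{u:0<|\cos u|\le1/2\}$. We first show that, for $k\ge1$,
\begin{align}
|u_k'(t)|\ge2\cdot1.6^{\,k-1}
\quad\text{whenever $u_k(t)$ is defined and lies outside }A^+\cup A^-.
\label{eq:expand}
\end{align}
In this situation $u_0,\dots,u_{k-1}\in C$, by Lemma~\ref{lem:trap}. Differentiating the recursion gives
\[
u_{j+1}'=\frac{(p-\sin u_j)\tan u_j\;u_j'+1}{\cos u_j}.
\]
On $C$ we have $|(p-\sin u)\tan u|\ge(\sqrt3/2-0.1)\sqrt3>1.3$. Hence $|u_1'|\ge2$, and inductively $|u_{j+1}'|\ge2(1.3|u_j'|-1)\ge1.6|u_j'|$. This proves~\eqref{eq:expand}.

Suppose that no orbit enters $A^-$, and assume inductively that $u_k$ is analytic on $(0,\gamma)$. A zero of $\cos u_k$ would have $k\ge1$ and would be isolated by~\eqref{eq:expand}. Since $|p-\sin u_k|\ge0.9$ there, $u_{k+1}$ would blow up and take a value in $A^-$. Thus $\cos u_k$ has no zero, and $u_{k+1}$ is analytic.

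Finally, suppose that the orbit of some $t_0$ never enters $A^+$. Then $u_k(t_0)\in C$ for all $k$. Each component of $C$ is an interval of length $\pi/6$ with a zero of the cosine at one end. Move $t$ away from $t_0$ in the direction that moves $u_k$ toward this end. By~\eqref{eq:expand}, $u_k$ keeps moving that way with speed at least $2\cdot1.6^{k-1}$. For large $k$ it reaches the zero before $t$ leaves $(0,\gamma)$, a contradiction.
\end{proof}

Now consider one area. Let $u_{i,k}$ and $w_k$ be the shifted angles of feeder $i$ and of the tie after $k$ steps. By Lemma~\ref{lem:step}, for as long as NR is defined,
\begin{align}
u_{i,k}&=\Psi_{t-\alpha}(u_{i,k-1}), &
F_k(t)&=y\sum_{i=1}^M X(u_{i,k-1},t-\alpha),\notag\\
w_k&=\Psi_{q_k}(w_{k-1}), &
q_k&=s-\alpha+F_k(t).
\label{eq:core}
\end{align}
We treat~\eqref{eq:core} as a recursion in its own right, with each orbit continued for as long as it is defined. It depends on the warm start only through
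\[
z=(u_{1,0},\dots,u_{M,0},w_0)\in(\R/2\pi\Z)^{M+1}.
\]
Call $z$ \emph{regular} if none of its entries is a zero of the cosine. For regular $z$, the first expression in~\eqref{eq:X} shows that $F_1(t)$ is an affine function of $t$ minus $K\beta\sqrt{1-(t-\alpha)^2}$. Therefore
\begin{align}
F_1''\ge\frac{225}{\gamma^2},\qquad
w_1=w_0+\frac{s-\alpha+F_1(t)-\sin w_0}{\cos w_0}.
\label{eq:sweep}
\end{align}
In particular, as $t$ ranges over an interval of length $\ell$, the values of $w_1$ fill an interval of length at least $225\ell^2/(8\gamma^2)$.

\begin{definition}[Trapped area]
The triple $(z,t,s)$ is \emph{trapped} if one of the following holds:
\begin{enumerate}
\item[(i)] some feeder orbit enters $A^-$;
\item[(ii)] all feeder orbits enter $A^+$, and for some $r$ we have $w_r\in A^-$ and $\sup_{k>r}|q_k|<1/6$.
\end{enumerate}
\end{definition}

Suppose all feeder orbits lie in $A^+$ at some time. The same then holds for nearby feeder starts and nearby $t$, and Lemma~\ref{lem:trap} shows that $F_k\to0$ uniformly on that neighborhood. Since $|s-\alpha|<1/10$, the bound on $q_k$ in (ii) holds there for all large $r$. It also follows that the set of trapped triples is open.

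\begin{lemma}[A trapped area prevents termination]
\label{lem:fuse}
If $\tau\le\beta\gamma/100$ and some area is trapped, then $k(x_0,\tau)=\infty$.
\end{lemma}

\begin{proof}
Suppose that $x_k$ is defined and $\norm{x_k-x_{k-1}}<\tau$. Every line angle then changes by less than $2\tau$ in step $k$. We show that, in each area, all orbits of~\eqref{eq:core} lie in $A^+$ from time $k-1$ onward. This suffices, because by Lemma~\ref{lem:trap} a trapped area has an orbit that eventually stays in $A^-$.

For a feeder, $|p-\sin u_{i,k-1}|<2\tau$ with $p=t-\alpha$. Modulo $2\pi$, the angle $u_{i,k-1}$ is therefore within $3\tau$ of $u^*$ or of $\pi-u^*$. In the first case, $0\le X\le9\beta\tau^2$ at step $k$ and at all later steps. In the second case, \eqref{eq:X} gives $X\le-1.9\beta$ at step $k$. The feeders of the first kind together contribute at most $9K\beta\tau^2\le0.041\beta$ to $F_k$, and $s\le0.051\beta$. The tie is asked to send $f=s+F_k$. Hence $f\le0.1\beta$, and $f\le-1.8\beta$ if any feeder is of the second kind, since $y\ge1$.

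Let $\delta=w_{k-1}+\varphi$ be the tie angle and $\Delta$ its increment. The tie delivers $f-2\alpha(1-\cos\delta+\Delta\sin\delta)$. This equals the linearized flow on the fuse, which is at least $-\beta(1+2\tau)$. It follows that
\begin{align}
0\le2\alpha(1-\cos\delta)\le f+1.01\beta .
\label{eq:fuse}
\end{align}
So every feeder is of the first kind. Consequently $0\le s+F_j\le0.1\beta$, and thus $|q_j|\le1/10$, for all $j\ge k$.

Since $|q_k-\sin w_{k-1}|<2\tau$, the angle $w_{k-1}$ is within $0.11$ of $0$ or of $\pi$, modulo $2\pi$. The latter would give $1-\cos\delta>1.9$, whereas~\eqref{eq:fuse} and $\beta\le2\alpha$ give $1-\cos\delta\le1.11$. Hence $w_{k-1}\in A^+$, and Lemma~\ref{lem:trap} keeps all the orbits in $A^+$.
\end{proof}

\begin{lemma}[Every start is trapped with positive probability]
\label{lem:uniform}
There is $c=c(\gamma,\varphi,M)>0$ such that, for every regular $z$, the triple $(z,t,s)$ is trapped with probability at least $c$ when $(t,s)$ is uniform on $\Omega$.
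\end{lemma}

\begin{proof}
The torus of starts is compact. It therefore suffices to show that every point $z^0$ of it, regular or not, has a neighborhood on whose regular points the probability has a positive lower bound. By openness, this holds as soon as $(z^0,t,s)$ is trapped for one $(t,s)\in\Omega$.

\emph{Case 1: $\cos u_{i,0}=0$ at $z^0$ for some $i$.} At regular points close to $z^0$, the function $u_{i,1}(t)$ is affine with slope at least $2\pi/\gamma$ in absolute value. As $A^-$ occupies a third of each period, $u_{i,1}\in A^-$ with probability at least $1/6$.

\emph{Case 2: some feeder orbit from $z^0$ enters $A^-$ for some $t$.} This gives a trapped triple.

In the remaining cases, Lemma~\ref{lem:feeder} shows that every $F_k$ is analytic on $(0,\gamma)$ and that all feeder orbits enter $A^+$.

\emph{Case 3: $\cos w_0\ne0$ at $z^0$.} Let $s_0=\alpha\gamma/2$. By~\eqref{eq:sweep}, the range of $w_1(\cdot,s_0)$ has length at least $225/8>3\pi$. So there are a zero $\zeta$ of the cosine and points $t_1,t_2$ with
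\[
w_1(t_1,s_0)=\zeta,\qquad w_1(t_2,s_0)=\zeta+2\pi .
\]
In particular, $F_1(t_1)\ne F_1(t_2)$. For $t$ near $t_j$, the curve $s=s_0+F_1(t_j)-F_1(t)$ lies in $\Omega$, and $w_1$ is constant along it.

Suppose that $q_2=\sin\zeta$ identically along both curves. Then, for $j=1,2$,
\[
F_2(t)-F_1(t)=\sin\zeta+\alpha-s_0-F_1(t_j)\qquad\text{for $t$ near }t_j .
\]
The analytic function $F_2-F_1$ would equal two different constants on two subintervals of $(0,\gamma)$, which is impossible. Hence some $(t_*,s_*)\in\Omega$ has $\cos w_1=0$ and $q_2\ne\sin w_1$.

Because $F_1$ is strictly convex, $t_*$ is an isolated zero of $\cos w_1(\cdot,s_*)$. Thus $w_2(\cdot,s_*)$ blows up in every open interval around $t_*$. Choose such an interval $I$ and a time $r\ge2$ with $\sup_{k>r}|q_k|<1/6$ throughout $I$. By Lemma~\ref{lem:blow} and induction, $w_r(\cdot,s_*)$ blows up in $I$. It therefore takes a value in $A^-$, which gives a trapped triple.

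\emph{Case 4: $\cos w_0=0$ at $z^0$.} Fix $(t_0,s_0)\in\Omega$ and $r\ge1$ with $\sup_{k>r}|q_k|<1/6$. For any $q$, the map $\Psi_q$ has a pole at $\pi/2$ or at $-\pi/2$, so it is surjective modulo $2\pi$. Working backward from time $r$, we find $\bar w$ such that $w_1=\bar w$ leads to $w_r\in A^-$.

By continuity there is a small $\eta>0$ such that (ii) holds whenever the feeder starts, $t$, $s$, and $w_1$ modulo $2\pi$ are within $\eta$ of these reference values. At regular points close to $z^0$, the angle $w_1$ is affine in $s$ with slope at least $\pi/\eta$ in absolute value. For each $t$ within $\eta$ of $t_0$, a fraction at least $\eta/(2\pi)$ of the interval $(s_0-\eta,s_0+\eta)$ then places $w_1$ within $\eta$ of $\bar w$ modulo $2\pi$. This is the required lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take the small-angle solution on each line, from the leaves to the slack. The powers sent, divided by the line strengths, are $t$ on the generator paths and feeders, $s/K-h(t)$ on the load paths, $s$ on the tie, and $h(s)/\beta$ on the fuse. Each is at most $\gamma$ in absolute value, and those on lossy lines are nonnegative. This gives the bound on the angles.

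Up to a common sign, the $(i,j)$ entry of $J_D(x^*)^{-1}$ is the derivative of the angle at bus $i$ with respect to $P_j^{\mathrm{spec}}$. It equals
\[
\sum_e\frac{\mu_{j,e}}{y_e\cos(\delta_e^*-\varphi_e)},
\]
where $e$ runs over the lines common to the paths from $i$ and from $j$ to the slack. Here $\mu_{j,e}\in(0,1]$ is the product of the values of $h'$ on the lossy lines that precede $e$ on the path from $j$. At $x=0$ the same formula holds with $\mu_{j,e}=1$ and $\delta_e^*=0$. Moreover,
\[
\cos(\delta_e^*-\varphi_e)\ge\cos\delta_e^*\cos\varphi_e\ge0.99\cos\varphi_e .
\]
The entries at $x^*$ are thus nonnegative and at most $1/0.99$ times those at $0$. The spectral norm is monotone on nonnegative matrices, which proves the claim.

(b) Condition on the random seed. In each area, $z$ is determined by the outputs at the feeder buses, the hub and the intermediate bus. These buses are more than $T$ hops from every generator and load, so $z$ does not depend on the snapshot. If some $z$ is not regular, the first Jacobian is singular. Otherwise, the areas are trapped independently, each with probability at least $c$ by Lemma~\ref{lem:uniform}. By Lemma~\ref{lem:fuse}, termination requires that none be trapped.

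(c) Each feeder bus reads $t$ from its generator, $T+1$ hops away, and outputs $\varphi+\arcsin(t-\alpha)$. All other buses output $0$. Every feeder then starts at its solution and stays there, so $F_k=0$ for all $k$.

The lines on the paths and the tie iterate maps $\Psi_p$ with fixed $|p|\le1/10$. They start in $(-\pi/3,\pi/3)$ with error at most $2.02\gamma<1/4$. By Lemma~\ref{lem:trap}, their errors after $k$ steps are at most $4^{-2^k}$.

At step $k+1$, the fuse is asked to send $h(s)+X(w_k,s-\alpha)$. Its parameter $p$ therefore exceeds the true value $h(s)/\beta\in[0,0.051]$ by an amount between $0$ and $4^{-2^{k+1}}\le1/16$. So the fuse angle stays in $(-\pi/3,\pi/3)$, and its errors satisfy
\[
\epsilon_0\le\tfrac12,\qquad
\epsilon_{k+1}\le\tfrac{\sqrt3}{2}\epsilon_k^2+2\cdot4^{-2^{k+1}} .
\]
In fact $\epsilon_0\le0.06$, so $\epsilon_1\le1/4$. For $k\ge1$ we have $2\cdot4^{-2^{k+1}}\le\frac18\,2^{-2^{k+1}}$, and $\frac{\sqrt3}{2}+\frac18<1$. Induction now gives $\epsilon_k\le2^{-2^k}$ for all $k$.

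Every line error after $k$ steps is thus at most $2^{-2^k}$, and $\norm{x_k-x^*}\le N^{3/2}2^{-2^k}$. The termination test is passed once $2^{k-1}>\log_2(2N^{3/2}/\tau)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:global}}
\label{app:cor}

Part (a) is a union bound over Theorem~\ref{thm:main}(b). For its second claim, note that each fixed value of the summary defines a $T$-local model.

For part (b) we use the following result~\citep[Theorem~B]{dybowski}: every continuous map $[0,1]^m\to\R^{m-1}$ is constant on some connected set that meets two opposite faces of the cube.

Fix $s$ in every area, and apply this result to the features as a function of $(t_1,\dots,t_m)\in[\gamma/4,3\gamma/4]^m$. On the resulting set, the start $z$ of every area is constant, while some coordinate $t_j$ takes every value in $[\gamma/4,3\gamma/4]$. We may assume that $x_1$ is defined at all these snapshots, since otherwise we are done.

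By~\eqref{eq:sweep}, the values of $w_1$ in area $j$ fill an interval of length at least $225/32>\pi$. Some snapshot therefore has $\cos w_1=0$, and $x_2$ is undefined there. The run does not terminate at step $1$ either, because the proof of Lemma~\ref{lem:fuse} would then give $w_1\in A^+$.

Conversely, the $m$ features $t_1,\dots,t_m$ determine the warm start of Theorem~\ref{thm:main}(c). \qed

\section{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}

All constants in $O(\cdot)$ are absolute, and $\kappa$ is chosen small enough at the end. The hypotheses give $(1+n\varphi)\gamma\le\kappa$ and
\begin{align}
225\le Mn\beta\gamma^2\le226 .
\label{eq:scale}
\end{align}
We consider one hub and its $2Mn$ path lines. At $x^*$, each line loses $O(\varphi\gamma^2)$, so it carries $t+O(n\varphi\gamma^2)$ in the direction from generator to load. Hence
\begin{align}
\delta_e^*=\pm\frac{t}{\cos\varphi}+O(\kappa\gamma),
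\label{eq:true}
\end{align}
with the plus sign on generator paths and the minus sign on load paths.

\paragraph{Errors along the paths.}
Suppose that every path line has error $|\delta_e-\delta_e^*|\le\eta$, where $\eta\le4\gamma$. Consider a line that sends $f^*$ at $x^*$ and is now asked to send $f^*+E$, and put $p^*=f^*-\alpha$. By Lemma~\ref{lem:step}, its new shifted angle is $\Psi_{p^*}(u_e)+E/\cos u_e$. By~\eqref{eq:deliver}, it delivers
\[
h(f^*)+\mu_eE+X(u_e,p^*),\qquad
\mu_e=\frac{\cos(\delta_e+\varphi)}{\cos(\delta_e-\varphi)}=1+O(\varphi\gamma).
\]
A product of at most $n$ of the factors $\mu_e$ is $1+O(\kappa)$. By~\eqref{eq:X},
\[
X(u_e,p^*)=(1+O(\kappa))\,\frac{\beta(\delta_e-\delta_e^*)^2}{2\cos\varphi}.
\]
Since $E=0$ at the end of each path, $E=O(n\varphi\eta^2)$ all along it. The new errors are therefore $O((1+n\varphi)\eta^2)=O(\kappa\eta)$, which is at most $\eta$ for small $\kappa$. The true flows into the hub cancel, so the tie is asked to send
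\begin{align}
F=(1+O(\kappa))\,\frac{\beta}{2\cos\varphi}\sum_e(\delta_e-\delta_e^*)^2=O(\eta^2/\gamma^2),
\label{eq:kick}
\end{align}
where the last estimate uses~\eqref{eq:scale}. Writing $F_k$ for its value at step $k$, the shifted tie angle obeys $w_k=\Psi_{F_k-\alpha}(w_{k-1})$.

\paragraph{Local models.}
The initial errors are at most $4\gamma$, so all later errors on the paths are $O(\kappa\gamma)$. Thus $F_k=O(\kappa^2)$ and $|F_k-\alpha|\le1/6$ for $k\ge2$. If $w_1\in A^-$, the tie stays in $A^-$ by Lemma~\ref{lem:trap}.

Call a path line \emph{blind} if both its endpoints are more than $T$ hops from the end of its path. All but $T+1\le\kappa n$ lines of each path are blind. The initial angles $\delta_{e,0}$ of the blind lines do not depend on the snapshot once the seed is fixed, and neither does $w_0$. Equations~\eqref{eq:scale}--\eqref{eq:kick} give
\[
F_1=\frac{\beta}{2\cos\varphi}\sum_{e\text{ blind}}\left(\delta_{e,0}\mp\frac{t}{\cos\varphi}\right)^2+O(\kappa).
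\]
There are at least $Mn$ blind lines, and $0.9\le\cos w_0\le1$. Hence $w_1=W(t)+O(\kappa)$ for a quadratic polynomial $W$ with $W''\ge Mn\beta\ge225/\gamma^2$.

\paragraph{The DC start.}
The initial path angles are $t/\cos\varphi$ and $-h^{\circ2n}(t)/\cos\varphi$, with errors $O(\kappa\gamma)$. Thus $|F_k-\alpha|\le1/6$ for all $k\ge1$, and the tie stays in $A^-$ if $w_0\in A^-$. The initial tie angle is the net specified injection below the tie divided by $\cos\varphi$. That injection equals the total loss $\sum_e2\alpha(1-\cos\delta_e^*)$. By~\eqref{eq:scale} and~\eqref{eq:true},
\[
w_0=\frac{2Mn\alpha}{\cos^3\varphi}\,t^2-\varphi+O(\kappa).
\]
This again has the form $W(t)+O(\kappa)$ with $W''\ge225/\gamma^2$.

\paragraph{The probability of a trap.}
Let $A'$ be the set of points within $\pi/4$ of $\pi+2\pi\Z$. Choose $\kappa$ so that the terms $O(\kappa)$ above are smaller than $\pi/12$. In both cases, $W(t)\in A'$ then confines the tie to $A^-$, which rules out convergence to $x^*$ modulo $2\pi$.

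Split $[0,\gamma]$ at the minimizer of $W$ on this interval. On each side, moving away from the minimizer, $W$ increases with increasing speed, and it gains at least $225d^2/(2\gamma^2)$ over a distance $d$. This exceeds $2\pi$ at $d=\gamma/4$. After discarding a piece of length at most $\gamma/4$ on each side, whatever remains begins with $W$ at the left end of a component of $A'$. Each subsequent period of $W$ starts with its quarter in $A'$, which is traversed most slowly. So $W\in A'$ on at least a quarter of the remaining length, including any final partial period. It follows that $\Pr[W(t)\in A']\ge1/8$.

Given the seed, these events are independent across hubs, which gives the bound $(7/8)^m$. Finally, $N=1+m(1+2Mn)\le453\,m/(\beta\gamma^2)$ by~\eqref{eq:scale}, and $\beta\ge1.98\varphi$. Hence $m\log(8/7)\ge\varphi\gamma^2N/2000$. \qed

\end{document}
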